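# The Asymptotic Efficiency of Exact Designs on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear regression on a compact connected Lie group of dimension $m\ge2$, in terms of the $D$ Laplace–Beltrami eigenfunctions below a given frequency. We study the best Kiefer $\Phi_p$-efficiency attainable with $n$ observations as $D\to\infty$ and $n/D\to c$. For all but countably many $c>1$ it converges to a limit that depends on the group only through $m$. For the $A$- and $D$-criteria there are no exceptional $c$, and for the $D$-criterion saturated designs are included.

A single number $\kappa_m$, common to all these criteria, separates the ratios at which the efficiency can tend to one from those at which it cannot. It equals $384/\pi^4$ for $\mathrm{SU}(3)$ and $12!/\pi^{12}$ for $\mathrm{SU}(5)$, and lies between $1.28$ and $1.351$ for $\mathrm{SO}(3)$. In dimensions 8 and 24 we determine, up to a logarithmic factor, the loss of $D$-efficiency just below the threshold. In dimension 8, exact $A$- and $D$-optimal designs at the threshold converge to the $E_8$ lattice around all but $o(n)$ of their points.

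## 1. Introduction

Regression with predictors in a compact group occurs in crystallography and in molecular docking (Padhorny et al., 2016). For models built from Laplace–Beltrami eigenfunctions, Chakraborty, Dette and Kroll (2024) proved that the Haar measure is an optimal approximate design for all of Kiefer's criteria. They also showed that equal-weight quadrature formulas of sufficient strength are exact optimal designs. By Gariboldi and Gigante (2021), who extended the work of Bondarenko, Radchenko and Viazovska (2013), these exist once the sample size $n$ exceeds an unspecified multiple of the number $D$ of parameters.

This leaves open how many observations an efficient experiment really needs. In dimension $m$, exact optimality imposes about $2^mD$ equations on $mn$ coordinates, which suggests $n\approx 2^mD/m$. The numerical spherical designs of Womersley (2018) have this size. On the other hand, $n=D$ observations suffice for estimability.

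The present paper treats the range between these two counts. Its first objective is to show that the exact design problem has a limit which is the same for all groups of a given dimension (Theorem 3.1). For $n=D$ this gives the asymptotics of the maximal interpolation determinant up to a factor $e^{o(D)}$. On the sphere, this determinant was studied numerically by Sloan and Womersley (2004).

The second objective is to locate the ratio $n/D$ at which full asymptotic efficiency becomes possible (Theorem 4.1), and to describe the transition (Theorems 4.4 and 4.5). On $\mathrm{SU}(3)$ the threshold is about $3.94$ observations per parameter, whereas the count above gives $32$. These results concern efficiencies that tend to one. For efficiency exactly one they give a lower bound on $n$, but not the minimal sample size.

The link between sampling and sphere packing is not new.

- For lattices in Euclidean space it goes back to Petersen and Middleton (1962).
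- Linear programming bounds for designs are due to Delsarte, Goethals and Seidel (1977); see also Salmon (2026).
- Cohen, Cohn and Viazovska (2026) determine the Euclidean point processes with the largest spectral gap in dimensions 8 and 24, and prove uniqueness.
- Huang (2026) studies asymptotically isometric sampling of polynomial spaces through Euclidean tangent measures, and relates the number of nodes to tiling and packing.

The last two papers are the closest to Section 4. Our sharp constants rest on the functions of Viazovska (2017) and Cohn et al. (2017). The contributions here are the universal efficiency curve, the equality of the thresholds for all $\Phi_p$-criteria, and the behaviour of optimal designs near the threshold. No separation or stability assumption is made on the designs. The plan of our universality proof, subadditivity in a flat model followed by transplantation, is modelled on the treatment of Riesz energies by Hardin and Saff (2005).

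Section 2 introduces the design problem. Section 3 proves universality, Section 4 studies the threshold, and Section 5 gives examples. Two geometric lemmas are proved in Appendix A.

## 2. Exact designs for linear regression on Lie groups

Let $G$ be a compact connected Lie group with a bi-invariant metric or, more generally, a compact connected homogeneous Riemannian manifold. We assume that $m=\dim G\ge2$ and scale the volume to one. Let $\Pi_B=\Pi_B(G)$ be the span of the eigenfunctions of $-\Delta_G$ with eigenvalue at most $(2\pi B)^2$. By Weyl's law,
$$D=D_G(B):=\dim\Pi_B=(v_m+o(1))B^m,$$
where $v_m$ is the volume of the unit ball in $\mathbb R^m$. The regression function is an unknown element of $\Pi_B$, and the observations are independent with equal variance.

An *exact design* is a multiset $X\subset G$ of size $n$. Define $k_x\in\Pi_B$ by $f(x)=\langle f,k_x\rangle$ for $f\in\Pi_B$, and put
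$$S_X=\sum_{x\in X}k_xk_x^*,\qquad M_X=S_X/n .$$
Then $\langle S_Xf,f\rangle=\sum_{x\in X}|f(x)|^2$, and $M_X$ represents the information matrix. Homogeneity gives $\|k_x\|^2=D$, so $\operatorname{tr}M_X=D$.

For a non-negative definite matrix $A$, let $\Phi_p(A)$ be the power mean of order $p$ of its eigenvalues. We consider $-\infty\le p<1$. The values $p=0,-1,-\infty$ give the $D$-, $A$- and $E$-criteria. The Haar measure has information matrix $I$, so $\Phi_p(M_X)\le1$ is the efficiency of $X$. For $n\ge D$ put
$$\mathrm{Eff}_p(G,B,n)=\max_{|X|=n}\Phi_p(M_X).$$

If $\lambda_1,\dots,\lambda_D$ are the eigenvalues of $M_X$, then
$$L(X):=\frac1D\sum_j\min\{(\lambda_j-1)^2,|\lambda_j-1|\}\le C_p\,\bigl(1-\Phi_p(M_X)\bigr).\tag{2.1}$$
For $0<p<1$ this follows by averaging the inequality
$$\min\{(\lambda-1)^2,|\lambda-1|\}\le C_p\bigl(1+p(\lambda-1)-\lambda^p\bigr).$$
For $p\le0$ use $\Phi_p\le\Phi_{1/2}$.

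We need three elementary lemmas.

**Lemma 2.1.** *Fix $p$ and $C\ge1$. There is a function $\omega$, with $\omega(\alpha)\to0$ as $\alpha\to0$, with the following property. If $A\succeq0$ has size $d$ and $\operatorname{tr}A\le Cd$, then the power mean of its $d'\ge(1-\alpha)d$ smallest eigenvalues is at least $\Phi_p(A)-\omega(\alpha)$.*

*Proof.* For $p<0$ this mean is at least $(1-\alpha)^{1/|p|}\Phi_p(A)$. Let $p\ge0$, and let $\beta\le\alpha$ be the fraction of omitted eigenvalues. Their average is at most $C/\beta$. By Jensen's inequality they contribute at most $\beta^{1-p}C^p$ to the mean of the $p$-th powers, and at most $\beta\log(C/\beta)$ to the mean of the logarithms. Since $\Phi_p(A)\le C$, the claim follows. ∎

The next argument is the volume sampling of Avron and Boutsidis (2013) and Dereziński and Warmuth (2018).

**Lemma 2.2.** *Let $D\le n\le n'=|X|$. For $p\ge-1$ there is $Y\subset X$ of size $n$ with*
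$$\Phi_p(S_Y)\ge\frac{n-D+1}{n'-D+1}\,\Phi_p(S_X).$$
*There is also $Y\subset X$ of size $n$ with $\det S_Y\ge\binom{n'}{D}^{-1}\det S_X$.*

*Proof.* Suppose that a design with $j>D$ points has an invertible matrix $S$. The leverages $\tau_x=\langle S^{-1}k_x,k_x\rangle\in[0,1]$ sum to $D$. Delete the point $x$ with probability $(1-\tau_x)/(j-D)$. By the Sherman–Morrison formula, the new matrix $S'$ satisfies
$$\mathbf E[S'^{-1}]\preceq\Bigl(1+\frac1{j-D}\Bigr)S^{-1}.$$
We have $1/\Phi_p(S)=\Phi_{-p}(S^{-1})$, and $\Phi_{-p}$ is monotone and concave. Hence some deletion retains the fraction $(j-D)/(j-D+1)$ of $\Phi_p$, and we iterate. For singular $S_X$, work in its range, which only improves the factor.

For the second claim, delete a point with $\tau_x\le D/j$ at each step. This multiplies the determinant by $1-\tau_x\ge1-D/j$. ∎

**Lemma 2.3.** *Let $n\ge D$, and let $X$ be $\Phi_p$-optimal among designs of size $n$. Then $\lambda_{\min}(S_X)\ge1/n$ if $p=0$, and $\lambda_{\min}(S_X)\ge D^{-1/|p|}/n$ if $p<0$.*

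*Proof.* Let $p=0$ and put $d(x,y)=\langle S_X^{-1}k_x,k_y\rangle$. Replacing $x\in X$ by $y\in G$ multiplies the determinant by
$$(1-d(x,x))(1+d(y,y))+|d(x,y)|^2 .$$
Optimality gives $|d(x,y)|\le1$, so $d(y,y)=\sum_{x\in X}|d(x,y)|^2\le n$. Integration over $y$ yields $\operatorname{tr}S_X^{-1}\le n$.

For $p<0$, comparison with a $D$-optimal design gives $\Phi_p(S_X)\ge1/n$. Moreover $\lambda_{\min}\ge D^{-1/|p|}\Phi_p$. ∎

## 3. Universality of the optimal efficiency

**Theorem 3.1.** *For $m\ge2$ and $-\infty\le p<1$ there is a function $e_{m,p}\colon[1,\infty)\to[0,1]$, with $c\,e_{m,p}(c)$ non-decreasing, that has the following properties. Let $G$ have dimension $m$, and let $B\to\infty$, $n\ge D$ and $n/D\to c$.*

*(a) If $c>1$ is a continuity point of $e_{m,p}$, then $\mathrm{Eff}_p(G,B,n)\to e_{m,p}(c)$.*

*(b) For $p\ge-1$, every $c>1$ is a continuity point.*

*(c) For $p=0$, the convergence also holds at $c=1$.*

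The main tool moves an arbitrary design to another manifold, with control of each eigenvalue. Write $s_1(X)\le s_2(X)\le\cdots$ for the eigenvalues of $S_X$.

**Proposition 3.2.** *Let $G$ and $H$ have dimension $m$, and fix $\varepsilon,C>0$. For every design $X$ on $G$ with $|X|\le CB^m$, there is a design $Y$ on $H$ with $|Y|\le|X|$ and*
$$s_j(Y)\ge(1+\varepsilon)^{-m}s_j(X)-O(B^{-\infty}),\qquad j\le D_H\bigl(B/(1+\varepsilon)\bigr).\tag{3.1}$$
*Here $B$ is large, $S_X$ acts on $\Pi_B(G)$, and $S_Y$ acts on $\Pi_{B/(1+\varepsilon)}(H)$. The error is $O(B^{-N})$ for every $N$, uniformly in $X$ and $j$.*

*Proof.* Lemma A.1 provides a finite open cover $(U_a)$ of $H$ and embeddings $\varphi_a\colon U_a\to G$. These have *disjoint* images and distort lengths by a factor of at most $1+\varepsilon/2$. Choose real $\chi_a\in C_c^\infty(U_a)$ with $\sum_a\chi_a^2=1$, and let $J_a$ be the Jacobian of $\varphi_a^{-1}$. Then
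$$Tf=\sum_aJ_a^{1/2}\,(\chi_af)\circ\varphi_a^{-1}\tag{3.2}$$
defines an isometry $L^2(H)\to L^2(G)$.

Let $Y$ be the union, with multiplicities, of the sets $\varphi_a^{-1}(X\cap\varphi_a(U_a))$. Then $|Y|\le|X|$ and
$$\sum_{x\in X}|Tf(x)|^2\le(1+\varepsilon)^m\sum_{y\in Y}|f(y)|^2 .\tag{3.3}$$

Let $P$ be the orthogonal projection onto $\Pi_B(G)$. For $f\in\Pi_{B/(1+\varepsilon)}(H)$ with $\|f\|=1$, Lemma A.2 gives $\|Tf-PTf\|_\infty=O(B^{-\infty})$. Also $\|PTf\|_\infty\le D_G(B)^{1/2}$. Therefore $\|PTf\|=1-O(B^{-\infty})$ and
$$\langle S_Yf,f\rangle\ge(1+\varepsilon)^{-m}\langle S_XPTf,PTf\rangle-O(B^{-\infty}).$$
In particular $PT$ is injective on this space, and (3.1) follows from the min–max principle. ∎

*Proof of Theorem 3.1.* For $c\ge1$ define
$$h_G(B,c)=D^{-1}\max_{|X|=\lfloor cD\rfloor}\Phi_p(S_X)\in[0,c].$$
Let $h_G^+(c)$ and $h_G^-(c)$ be its upper and lower limits as $B\to\infty$. Adding points increases $S_X$, so these functions are non-decreasing. We prove that
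$$h_H^-(c')\ge h_G^+(c)\qquad\text{whenever }\dim G=\dim H\text{ and }1\le c<c'.\tag{3.4}$$

*Step 1: change of manifold.* Apply Proposition 3.2 to a design attaining $h_G(B,c)$. For small $\varepsilon$ and large $B$, the design $Y$ has at most $c'D_H(B/(1+\varepsilon))$ points.

The additive error in (3.1) is negligible. For $p\le0$ this follows from Lemma 2.3, and for $p>0$ from $(s+t)^p\le s^p+t^p$. Only a fraction $O(\varepsilon)$ of the eigenvalues of $S_X$ is omitted in (3.1). Lemma 2.1 therefore gives
$$h_H\bigl(B/(1+\varepsilon),c'\bigr)\ge h_G(B,c)-\omega_1(\varepsilon)-o(1),$$
where $\omega_1(\varepsilon)\to0$ as $\varepsilon\to0$. Hence $h_H^+(c')\ge h_G^+(c)$ and $h_H^-(c')\ge h_G^-(c)$.

*Step 2: change of bandwidth.* On $\mathbb T=\mathbb R^m/\mathbb Z^m$, the space $\Pi_B$ has the basis $e^{2\pi i\xi\cdot x}$ with $\xi\in\mathbb Z^m$ and $|\xi|\le B$. Fix a large $B$ and a design $X$ attaining $h_{\mathbb T}(B,c)$. Given $B_1$, put
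$$k=\lceil B_1/(B-\sqrt m)\rceil,\qquad X_1=\{x\in\mathbb T:kx\in X\},$$
so that $|X_1|=k^m|X|$.

Every frequency $|\xi|\le B_1$ has the form $\xi=a+k\zeta$, with $a\in\{0,\dots,k-1\}^m$ and $|\zeta|\le B$. For two such frequencies,
$$\sum_{x\in X_1}e^{2\pi i(\xi-\xi')\cdot x}=\mathbf 1_{\{a=a'\}}\,k^m\sum_{x\in X}e^{2\pi i(\zeta-\zeta')\cdot x}.$$
Thus $S_{X_1}$, acting on $\Pi_{B_1}$, is a principal submatrix of the direct sum of $k^m$ copies of $k^mS_X$. As $B_1\to\infty$, its relative size tends to $v_m(B-\sqrt m)^m/D_{\mathbb T}(B)$, which is close to one for large $B$. Interlacing and Lemma 2.1 give
$$h^-_{\mathbb T}(c')\ge h_{\mathbb T}(B,c)-o(1)\qquad(B\to\infty).$$
So $h_{\mathbb T}^-(c')\ge h_{\mathbb T}^+(c)$. To obtain (3.4), pass from $G$ to $\mathbb T$ by Step 1, apply this inequality, and pass from $\mathbb T$ to $H$ by Step 1.

*Step 3: the limit.* Put $h(c)=\lim_{c'\downarrow c}h^+_{\mathbb T}(c')$ and $e_{m,p}(c)=h(c)/c$. By (3.4),
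$$h(c-)\le h_G^-(c)\le h_G^+(c)\le h(c)\qquad(c>1).$$
Together with monotonicity in $n$, this proves (a).

For $p\ge-1$ and $1<c_1<c_2$, Lemma 2.2 gives $h(c_1)\ge\frac{c_1-1}{c_2-1}h(c_2)$. This proves (b).

In (c), the upper bound $h(1)$ follows from monotonicity. For the lower bound, thin an optimal design of size $n'=\lfloor c'D\rfloor$ to size $n$ by the second part of Lemma 2.2. The factor $\binom{n'}{D}^{1/D}$ tends to one as $D\to\infty$ and then $c'\downarrow1$, while $h_G^-(c')\ge h(1)$. ∎

## 4. Sphere packings and full efficiency

Let $\delta_m$ be the largest density of a lattice packing of balls in $\mathbb R^m$. Call a real even Schwartz function $g$ on $\mathbb R^m$ *admissible* if
$$g(\xi)\le0\ \text{ for }|\xi|\ge2,\qquad\hat g\ge0,\qquad\hat g(0)>0 .$$
Put $\kappa(g)=\hat g(0)/(v_mg(0))$. The number $1/\kappa(g)$ is the bound of Cohn and Elkies (2003) on the packing density.

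**Theorem 4.1.** *For each $m\ge2$ there is a number $\kappa_m\ge1$ such that the following holds for every $G$ of dimension $m$, as $B\to\infty$ with $n\ge D$.*

*(a) If $\liminf n/D>\kappa_m$, there are designs of size $n$ with $M_X\succeq(1-o(1))I$. Their efficiency tends to one for all $\Phi_p$-criteria simultaneously.*

*(b) If $\limsup n/D<\kappa_m$, then $\limsup\mathrm{Eff}_p(G,B,n)<1$ for every $p<1$.*

*(c) Every admissible $g$ satisfies $\kappa(g)\le\kappa_m\le1/\delta_m$. In particular,*
$$\kappa_8=\frac{384}{\pi^4},\qquad\kappa_{24}=\frac{12!}{\pi^{12}}.$$

A design with $D$-efficiency near one may have very small eigenvalues. The next lemma removes them at little cost, which explains why all criteria share one threshold. In both lemmas below, $X$ is a design on $\mathbb T$ with $D\le n\le C_0D$, and constants may depend on $m$ and $C_0$.

**Lemma 4.2.** *Fix $\varepsilon\in(0,1)$, and let $B$ be large. By adding at most $C_\varepsilon\operatorname{tr}|M_X-I|$ points to $X$, one obtains a design $Y$ with $S_Y\succeq(1-\varepsilon)nI$ on $\Pi_{(1-\varepsilon)B}$.*

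*Proof.* Put $q=\lfloor\varepsilon B/(2\sqrt m)\rfloor$ and
$$u(x)=q^{-m}\sum_{\xi\in\{0,\dots,q-1\}^m}e^{2\pi i\xi\cdot x},\qquad w=|u|^2 .$$
Then $\int w=q^{-m}$. Since $u^2$ has at most $(2q)^m$ frequencies and $u(0)=1$, we also have $\int w^2\ge(2q)^{-m}$. Let $u_z,w_z$ be the translates by $z$, and let $P$ be the projection onto $\Pi_B$. Put
$$A=|M_X-I|,\qquad a(z)=\operatorname{tr}(APw_zP).$$
Thus $a(z)$ is the squared Hilbert–Schmidt norm of $A^{1/2}Pu_z$, and $\int a=q^{-m}\operatorname{tr}A$.

For $f\in\Pi_{(1-\varepsilon)B}$ we have $u_z^2f\in\Pi_B$. Hence
$$\Bigl|\frac1n\sum_{x\in X}w_z(x)^2|f(x)|^2-\int w_z^2|f|^2\Bigr|\le\|A^{1/2}Pu_z(u_zf)\|^2\le a(z)\int w_z|f|^2 .$$
Integrating over $z$ and dividing by $\int w^2$ gives
$$\frac1n\sum_{x\in X}|f(x)|^2\ge\int(1-b)|f|^2,\qquad b=\frac{a*w}{\int w^2}\ge0 ,$$
where $\int b\le2^mq^{-m}\operatorname{tr}A$.

The function $b$ is a trigonometric polynomial of degree less than $q$ in each variable. So the grid $\Gamma$ of mesh $1/J$, with $J=\lceil3B\rceil$, integrates $b$, $|f|^2$ and $b|f|^2$ exactly. Add $\lceil nJ^{-m}b(y)\rceil$ observations at each $y\in\Gamma$ with $b(y)>\varepsilon$. They increase $\sum|f(x)|^2$ by at least $n\int(b-\varepsilon)|f|^2$. Their number is at most $(n+J^m/\varepsilon)\int b\le C_\varepsilon\operatorname{tr}A$. ∎

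The second lemma is a form of the linear programming bound that tolerates a loss of efficiency and clusters of design points.

**Lemma 4.3.** *Fix an admissible $g$ and $\eta\in(0,1/2)$. Let $B$ be large and $B'=(1-\eta)B$. By deleting at most $CL(X)n$ points of $X$, one obtains a design $X'$ with at most $C$ points in any ball of radius $1/B$, and*
$$\frac{B'^m}{n^2}\sum_{x,y\in X'}\hat g\bigl(B'(x-y)\bigr)\le g(0)+C\eta^{-(m-1)/2}L(X).\tag{4.1}$$
*Here $x-y$ is a shortest representative in $\mathbb R^m$. The constant $C$ may depend on $g$, but not on $\eta$.*

*Proof.* Write $M=M_X$ and $L=L(X)$. Divide $\mathbb T$ into cubes $Q$ of side $1/J$, where $J=\lceil4\sqrt mB\rceil$. Let $u_Q=k_z/\sqrt D$, where $z$ is the centre of $Q$. Then $|u_Q|^2\ge D/2$ on $Q$, and $\sum_Qu_Qu_Q^*=(J^m/D)I$.

If $Q$ contains $j\ge8n/D$ points, then
$$\langle(M-2I)_+u_Q,u_Q\rangle\ge\frac{jD}{2n}-2\ge\frac{jD}{4n}.$$
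Since $\operatorname{tr}(M-2I)_+\le LD$, these cubes contain at most $CLn$ points in total. Delete these points and put $M'=S_{X'}/n$. Then $\operatorname{tr}(M-M')\le CLD$. The Plancherel–Pólya inequality $\sum_Q\sup_Q|f|^2\le CJ^m\|f\|^2$, for $f\in\Pi_B$, gives $\|M'\|\le C$.

Let $A_1$ be the part of $M-I$ with eigenvalues in $[-1,1]$. Then $\|A_1\|_{HS}^2\le LD$. The difference $M'-I-A_1$ has trace norm at most $CLD$ and operator norm at most $C$. Therefore
$$\|M'-I\|_{HS}^2\le CLD.\tag{4.2}$$

Put $\nu=n^{-1}\sum_{x\in X'}\delta_x$. For $0<|\xi|<2B'$ put $t_\xi=2-|\xi|/B\ge2\eta$. The number of times $\hat\nu(\xi)$ occurs as an entry of $M'$ is the number of integer points in the intersection of two balls of radius $B$ with centres $0$ and $\xi$. For large $B$ this is at least $C^{-1}Dt_\xi^{(m+1)/2}$. So (4.2) gives
$$\sum_{0<|\xi|<2B'}t_\xi^{(m+1)/2}|\hat\nu(\xi)|^2\le CL .$$
The function $g$ is Lipschitz and non-positive on the sphere of radius 2. For these $\xi$ we thus have
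$$g(\xi/B')\le Ct_\xi\le C\eta^{-(m-1)/2}t_\xi^{(m+1)/2}.$$
It follows that $\sum_{\xi\in\mathbb Z^m}g(\xi/B')|\hat\nu(\xi)|^2$ is at most the right side of (4.1). By Poisson summation and $\hat g\ge0$, this sum is at least the left side. ∎

*Proof of Theorem 4.1.* Let $\mathcal C$ be the set of $c\ge1$ with the following property: for some $G$ of dimension $m$ and some $p<1$, there is a sequence of designs with $B\to\infty$, $n/D\to c$ and $\Phi_p(M_X)\to1$. Define $\kappa_m=\inf\mathcal C$. Then (b) follows by passing to subsequences.

*Upper bound.* Let $\Lambda$ be a lattice of covolume one whose dual $\Lambda^*$ has packing density $\delta_m$ and minimal distance $r$. Thus $\delta_m=v_m(r/2)^m$. On the group $\mathbb R^m/\Lambda$ take
$$X=(k^{-1}\Lambda)/\Lambda,\qquad n=k^m .\tag{4.3}$$
The entry of $M_X$ for the frequencies $\xi,\xi'\in\Lambda^*$ is one if $\xi-\xi'\in k\Lambda^*$, and zero otherwise. For $B=kr/2-1$ we obtain $M_X=I$ and $n/D\to1/\delta_m$. Hence $1/\delta_m\in\mathcal C$.

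*Lower bound.* Let $c\in\mathcal C$. For the corresponding $G$ and $p$ we have $h_G^+(c')\ge c$ for all $c'>c$. By (3.4) the same holds on $\mathbb T$. A diagonal choice gives designs on $\mathbb T$ with $n/D\to c$ and efficiency tending to one. By (2.1), they satisfy $L(X)\to0$. Keeping only the diagonal terms in (4.1) gives $(1-\eta)^m\kappa(g)\le c$. Letting $\eta\to0$ yields $\kappa(g)\le\kappa_m$.

Viazovska (2017) for $m=8$, and Cohn et al. (2017) for $m=24$, constructed admissible functions for which $1/\kappa(g)$ equals the density of the $E_8$ and Leech lattices. These densities are $\pi^4/384$ and $\pi^{12}/12!$. This proves (c).

*Part (a).* The designs on $\mathbb T$ just obtained satisfy
$$\operatorname{tr}|M_X-I|\le D\bigl(L(X)+L(X)^{1/2}\bigr)=o(D).$$
Apply Lemma 4.2 and let $\varepsilon\to0$. For the criterion $p=-\infty$, this gives $h_{\mathbb T}^+(c')\ge c$ for all $c'>c$. By (3.4), also $h_G^-(c')\ge c$ for every $G$ and all $c'>c$.

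Now let $c<c'<c''<\liminf n/D$ with $c\in\mathcal C$, and put $B_1=(n/(c''v_m))^{1/m}$. Eventually $B_1\ge B$ and $c'D_G(B_1)\le n$. So there is a design of size $n$ with
$$S_X\succeq(c-o(1))D_G(B_1)\,I=(c/c''-o(1))\,nI$$
on $\Pi_{B_1}$, and hence on $\Pi_B$. Both $c$ and $c''$ can be taken arbitrarily close to $\kappa_m$, which proves (a). ∎

For $m\in\{8,24\}$ and $p\ge-1$, continuity gives $e_{m,p}(\kappa_m)=1$. The next result shows how little is lost just below the threshold.

**Theorem 4.4.** *Let $m\in\{8,24\}$ and $0\le p<1$. There is $C>0$ such that, for all sufficiently small $\delta>0$,*
$$C^{-1}\delta^{(m+1)/2}\le1-e_{m,p}\bigl((1-\delta)\kappa_m\bigr)\le C\delta^{(m+1)/2}\cdot\begin{cases}1,&0<p<1,\\ \log(1/\delta),&p=0.\end{cases}$$

*Proof.* Put $c=(1-\delta)\kappa_m$ and $\ell=1-e_{m,p}(c)$. Apply Lemma 4.3 to optimal designs on $\mathbb T$ with $n/D\to c$, taking $\kappa(g)=\kappa_m$ and $\eta=\delta/(2m)$. The diagonal terms in (4.1), together with (2.1), give
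$$(1-C\ell)\,\frac{1-\delta/2}{1-\delta}\le1+C\delta^{-(m-1)/2}\ell .$$
This implies the lower bound.

For the upper bound use the design (4.3) with $B=(1+t)kr/2$, where $t>0$ is small. Three points with mutual distances at least $kr$ do not fit into a ball of radius less than $kr/\sqrt3$. So each class modulo $k\Lambda^*$ contains at most two frequencies of $\Pi_B$, and two such frequencies differ by $k$ times a minimal vector.

Counting lattice points in the corresponding intersections of balls shows that, for large $k$, the number $N$ of these pairs is at most $aD$, where $a=Ct^{(m+1)/2}$. The matrix $S_X$ has the eigenvalues $0$ and $2n$, each $N$ times. Its other eigenvalues equal $n$.

Add $N$ points one at a time. If $P_0$ projects onto the current kernel, choose $x$ with
$$\|P_0k_x\|^2\ge\int\|P_0k_y\|^2\,dy=\operatorname{rank}P_0 .$$
Adding $x$ raises the rank by one and multiplies the product of the non-zero eigenvalues by $\|P_0k_x\|^2$. Then add arbitrary points to obtain a design $Y$ of size $n+\lceil aD\rceil$. We get $\det S_Y\ge n^{D-N}N!$, and hence
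$$\Phi_0(M_Y)\ge1-Ca\log(1/a).$$
For $0<p<1$, the inequality $S_Y\succeq S_X$ gives $\Phi_p(M_Y)\ge1-Ca$. Finally, as $k\to\infty$,
$$|Y|/D\to\kappa_m(1+t)^{-m}+a=\kappa_m(1-mt+o(t)).$$
This equals $c$ for some $t\asymp\delta$, and Theorem 3.1 completes the proof. ∎

**Theorem 4.5.** *Let $\dim G=8$, $B\to\infty$ and $n/D\to384/\pi^4$. Suppose that $\Phi_p(M_X)\to1$ for some $p<1$, as is the case for exact $A$- and $D$-optimal designs. Fix $\theta>0$ and $R>0$ with $R^2\notin2\mathbb Z$.*

*Then, for all but $o(n)$ points $x\in X$, there is a linear isometric copy of $E_8$ in $T_xG$ with the following property. Its points of norm at most $R$ correspond bijectively, with errors less than $\theta$, to the points of norm at most $R$ in $n^{1/8}\exp_x^{-1}(X)$.*

*Proof.* Multiply all distances by $n^{1/8}\sim\sqrt2B$, and put $\mathcal D=\{\sqrt{2j}:j\ge1\}$. Call $x\in X$ *$(\rho,\sigma)$-good* if any two distinct entries of $X$ within distance $2\rho$ of $x$ have a distance within $\sigma$ of $\mathcal D$.

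*Step 1: for fixed $\rho$ and $\sigma$, all but $o(n)$ points are good.* Theorem 3 of Viazovska (2017) gives a radial Schwartz function $g_V$ with $g_V(0)=\hat g_V(0)=1$, with $g_V\le0$ outside radius $\sqrt2$, and with $\hat g_V\ge0$. It also states that $\hat g_V(y)\ne0$ for $|y|\notin\mathcal D$. Put $g(\xi)=g_V(\xi/\sqrt2)$, so that $\hat g(y)=16\,\hat g_V(\sqrt2y)$.

Transfer $X$ to a design $Y$ on $\mathbb T$ by Proposition 3.2. Below, $\omega$ denotes quantities that tend to zero when first $B\to\infty$ and then $\varepsilon\to0$. We may assume $p>0$. Then (3.1) and Lemma 2.1 give $\Phi_p(S_Y)\ge(1-\omega)n$. Since $\Phi_p(S_Y)\le|Y|\le n$, we obtain $|Y|=(1-\omega)n$ and $L(Y)=\omega$.

Only the points of $X$ in the compact sets $\varphi_a(\operatorname{supp}\chi_a)$ enter the left side of (3.3). So the same argument shows that these sets contain $(1-\omega)n$ points of $X$. For large $B$, the $2\rho$-neighbourhood of such a point is transferred to $\mathbb T$ with distortion $1+O(\varepsilon)$.

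Apply Lemma 4.3 to $Y$, letting $\eta$ tend to zero sufficiently slowly with $\varepsilon$. The diagonal terms in (4.1) contribute $g(0)-\omega$. Hence
$$\frac1n\sum_{\substack{y,y'\in Y'\\ \text{distinct entries}}}\hat g_V\bigl((1+\omega)\operatorname{dist}(y,y')\bigr)=\omega .$$
It follows that only $\omega n$ pairs in $Y'$ have a distance that is at most $5\rho$ and at least $\sigma/2$ away from $\mathcal D$. Also $|Y\setminus Y'|=\omega n$. Each such pair, and each deleted point, lies within distance $3\rho$ of a bounded number of points of $Y'$. This proves Step 1.

*Step 2: the good points fill out lattices.* Consider the good points in a ball of radius $\rho$, in normal coordinates. Any limit of such configurations, as $B\to\infty$ and $\sigma\to0$, has all its distances in $\mathcal D$. Its differences therefore generate an even integral lattice. This lattice is $E_8$, or has rank less than 8, or has covolume at least $\sqrt2$.

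Put $V=v_8\rho^8$. Uniformly in the lattice, the number of points of a translate in the ball is bounded as follows when $\rho\to\infty$.

- If the lattice has rank 8 and its successive minima $\mu_i$ are at most $\sqrt\rho$, the number is at most $(1+o(1))V$ divided by the covolume.
- Otherwise it is $O\bigl(\prod_i(1+\rho/\mu_i)\bigr)=o(V)$, because $\mu_i\ge\sqrt2$.

Given a small $\gamma>0$, choose $\rho$ large, then $\sigma$ small, then $B$ large. Every ball of radius $\rho$ then contains at most $(1+\gamma)V$ good points. By Step 1, the average number over all centres is $(1-o(1))V$. So outside a set of centres of measure $O(\sqrt\gamma)$, the ball contains at least $(1-\sqrt\gamma)V$ good points.

In these balls the good points are as close as we wish to a subset of a congruent copy of $E_8$ that omits only $O(\sqrt\gamma)V$ lattice points. Thus all but a fraction $O_R(\sqrt\gamma+1/\rho)$ of them have a complete $E_8$ neighbourhood of radius $R+2$.

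No further point of $X$ lies within distance $R$ of such a point. Indeed, its neighbours are $(\sqrt2-\sigma)$-separated, while $E_8$ has covering radius one. Averaging over the centres and letting $\gamma\to0$ completes the proof. ∎

## 5. Examples

Theorem 4.1(c) gives the following values. The lower bounds that are not sharp come from Table 3 of Cohn and Elkies (2003). The upper bounds come from the lattices $A_2$, $A_3$, $D_4$, $E_6$, $E_8$ and the Leech lattice.

| Design space | $m$ | Threshold $\kappa_m$ | Parameter count $2^m/m$ |
|---|---|---|---|
| $\mathbb S^2$ | 2 | between 1.102 and 1.103 | 2 |
| $\mathrm{SU}(2)$, $\mathrm{SO}(3)$ | 3 | between 1.28 and 1.351 | 2.67 |
| $\mathrm U(2)$ | 4 | between 1.54 and 1.622 | 4 |
| $\mathrm{SO}(4)$ | 6 | between 2.39 and 2.682 | 10.67 |
| $\mathrm{SU}(3)$ | 8 | $384/\pi^4\approx3.942$ | 32 |
| $\mathrm{SU}(5)$ | 24 | $12!/\pi^{12}\approx518.2$ | about $7\cdot10^5$ |

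Designs approaching the upper bounds require no numerical optimization. Proposition 3.2, applied to (4.3), covers the group by small coordinate cubes and samples each one along the dual of a densest lattice.

### 5.1. Designs on $\mathrm{SO}(3)$

The model with Wigner functions of degree at most $\ell$ has $D\sim4\ell^3/3$ parameters. Body-centred cubic patches give $M_X\succeq(1-o(1))I$ with
$$n=\bigl(4\sqrt2/\pi+o(1)\bigr)\ell^3\approx1.80\,\ell^3 .$$
This is about half of the count $32\ell^3/9$ suggested by the equations for exact optimality. The matrix inequality also gives full asymptotic efficiency for the parameter blocks and the $\Phi_{E_s}$-criteria of Chakraborty, Dette and Kroll (2024).

With $n\le1.70\,\ell^3$, the $\Phi_p$-efficiency for the full parameter vector cannot tend to one for any $p<1$. The exact value of $\kappa_3$ remains open.

### 5.2. Designs on $\mathbb S^2\times\mathrm{SO}(3)$

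The docking model considered by Chakraborty, Dette and Kroll (2024) is a tensor product of models on the two factors. The information matrix of a product design is a Kronecker product, so the smallest eigenvalues multiply. As both degrees tend to infinity, full asymptotic efficiency is therefore attained with
$$\frac{2\sqrt3}{\pi}\cdot\frac{3\sqrt2}{\pi}+o(1)\approx1.49$$
observations per parameter.

## Appendix A. Details for the proof of Proposition 3.2

**Lemma A.1.** *Let $G$ and $H$ be closed Riemannian manifolds of dimension $m$ and volume one, and let $\varepsilon>0$. There are a finite open cover $(U_a)$ of $H$ and smooth embeddings $\varphi_a\colon U_a\to G$ with disjoint images, such that $d\varphi_a$ and its inverse have norm at most $1+\varepsilon/2$.*

*Proof.* Fix a small $\sigma>0$. Cut each manifold into finitely many pieces with boundaries of measure zero, whose closures lie in charts of distortion at most $1+\sigma$. On each manifold, the coordinate volumes of the pieces add up to $1+O(\sigma)$.

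Use cubic grids in these charts. For small $s$, the manifold $H$ is covered by at most $(1+C\sigma)s^{-m}$ open coordinate cubes of side $s$. For small $s'$, the manifold $G$ contains at least $(1-C\sigma)s'^{-m}$ disjoint open coordinate cubes of side $s'$.

With $s'=(1-3C\sigma)s$, the second number exceeds the first. Map the cubes of $H$ to distinct cubes of $G$ by dilations in coordinates. The distortion is $1+O(\sigma)$. ∎

**Lemma A.2.** *Let $T$ be defined by (3.2), and let $P$ be the projection onto $\Pi_B(G)$. For every $N$ and all $f\in\Pi_{B/(1+\varepsilon)}(H)$,*
$$\|(I-P)Tf\|_\infty\le C_NB^{-N}\|f\|_2 .$$

*Proof.* Put $h=1/(2\pi B)$ and choose $\vartheta$ with $(1+\varepsilon)^{-1}<\vartheta<(1+\varepsilon/2)^{-1}$. Take $\alpha,\beta\in C_c^\infty(\mathbb R)$ such that

- $\alpha=1$ on $[0,(1+\varepsilon)^{-2}]$ and $\operatorname{supp}\alpha\subset(-\infty,\vartheta^2)$;
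- $\beta=1$ near $[0,\vartheta^2(1+\varepsilon/2)^2]$ and $\operatorname{supp}\beta\subset(-\infty,1)$.

We use the semiclassical functional calculus (Zworski, 2012, Chapter 14). For $\psi\in C_c^\infty(\mathbb R)$, the operator $\psi(-h^2\Delta)$ on a closed manifold is a semiclassical pseudodifferential operator. Modulo $O(h^\infty)$, its full symbol is $0$ where $\psi$ vanishes near $|\xi|^2$, and $1$ where $\psi$ equals one near $|\xi|^2$. These operators are stable under changes of variables and smooth cut-offs. A product of two of them with disjoint microsupports, one of which is compact, is $O(h^\infty)$ from $L^2$ to every Sobolev space.

Each $\varphi_a$ carries covectors of norm at most $\vartheta$ to covectors of norm at most $\vartheta(1+\varepsilon/2)$. Therefore
$$R_h=\bigl(I-\beta(-h^2\Delta_G)\bigr)\,T\,\alpha(-h^2\Delta_H)$$
is $O(h^\infty)$ from $L^2(H)$ to every Sobolev space on $G$. For the given $f$ we have $(I-P)Tf=(I-P)R_hf$. The projection $I-P$ commutes with $\Delta_G$, so it does not increase the Sobolev norms defined by $\Delta_G$. Sobolev embedding finishes the proof. ∎
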